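# Component-wise Posterior Concentration Rates of Bayesian Neural Networks for the Functional ANOVA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional ANOVA model is interpreted through its components, so each component has to be estimated accurately. For Bayesian-TPNN, a Bayesian neural network for this model, Park et al. (2025a) proved posterior consistency of Lipschitz components, without a rate. For the related ANOVA-BART, the known rate of every component is that of the hardest one. We prove three results for the unmodified Bayesian-TPNN prior. First, the posterior concentrates adaptively at a nearly minimax rate for every anisotropic Hölder or mixed smoothness. Second, for smooth, possibly dependent designs and all but a vanishing fraction of truncation levels, the coarse scales of each component concentrate much faster than the regression function does. Third, when no component is too rough, thresholding the posterior draws recovers each component at its own rate and sets the null components exactly to zero. In the supremum norm over Hölder classes, this rate is minimax including the logarithmic factor.

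## 1 Introduction

Interpretable machine learning asks for prediction models whose parts can be inspected. The functional ANOVA model provides such parts by writing a regression function as a sum of low-dimensional components. Park et al. (2025b) introduced Tensor Product Neural Networks (TPNN), which make these components identifiable. Park et al. (2025a) proposed Bayesian-TPNN, which also learns the architecture. Their main theorem states that the posterior of each component is consistent when the true components are Lipschitz.

Rates are known for several related methods. The closest is ANOVA-BART (Park et al., 2025c). Its components concentrate at the rate $n^{-\alpha/(2\alpha+d)}(\log n)^{1/2}$, where $\alpha\le1$ is the smoothness and $d$ is the largest interaction order. Park et al. (2026) obtain the same exponent for the prediction error of the neural network SCAN. For additive Gaussian process and tree priors, Yang and Tokdar (2015) and Jeong and Ročková (2023) give rates for the sum of the components.

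These rates are all determined by the hardest component, so one high-order interaction weakens the guarantee for every main effect. Specially designed frequentist estimators avoid this loss in additive models (Horowitz et al., 2006; van de Geer and Muro, 2015). Cho and Liu (2026) give effect-wise rates for smoothing spline ANOVA with independent uniform inputs and a common smoothness. Adaptive posterior rates in the supremum norm are available for spike-and-slab wavelet priors (Hoffmann et al., 2015; Yoo et al., 2017).

In this paper, we show that the posterior of Bayesian-TPNN contains each component at its own optimal accuracy. *The main idea is that a few extra hidden nodes cost little prior mass. A posterior draw therefore cannot be improved much by adding them, and so it nearly solves the score equation in every direction that a small network can represent.* This is a change-of-measure argument in the spirit of Castillo (2014) and Castillo and Rousseau (2015). Wang and Ročková (2020) used such arguments for particular functionals of ReLU networks. In their discussion they suggested enlarging the network to treat general ones.

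Our contributions are as follows.

- We prove consistency for bounded measurable functions, and adaptive rates for every smoothness. Under mixed smoothness, the exponent does not depend on the interaction order (Theorem 3.1).
- We bound the posterior error of each component at each resolution (Theorem 3.2). In particular, the squared importance scores concentrate at the rate $\sqrt{\log n/n}$ (Corollary 3.3).
- We show that thresholded posterior draws attain the rate of each individual component in $L_q$, $2\le q\le\infty$, and select the true components (Theorem 3.4).

## 2 Preliminaries

### 2.1 Notation

The dimension $p$ is fixed, and $[p]=\{1,\dots,p\}$. Integrals and the norms $\|\cdot\|_q$ refer to Lebesgue measure on the unit cube. We write $P$ and $P_n$ for population and sample averages, $\|g\|_{2,n}^2=P_ng^2$, and
$$\delta_n=\sqrt{\log n/n}.$$
For a multi-index $j$, let $|j|=\sum_i j_i$. The constants $c$, $C$ and those in $\lesssim$ depend only on the fixed quantities in the model, the prior and the assumptions. Throughout, $n$ is sufficiently large.

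### 2.2 Probability model

The data $\mathcal D^{(n)}$ are $n$ independent copies of $(\mathbf X,Y)$. The input $\mathbf X$ has a density $p_{\mathbf X}$ on $[0,1]^p$. Given $\mathbf X=\mathbf x$, the response has density $\exp\{f_0(\mathbf x)y-A(f_0(\mathbf x))\}$ with respect to a fixed measure. Examples are Gaussian, logistic and Poisson regression. As in the theorem of Park et al. (2025a), the dispersion is one, and the sum-to-zero condition refers to the uniform distribution.

### 2.3 Functional ANOVA model

Let $E_i$ denote integration over $x_i$. The components of $f$ are
$$f_S=\prod_{i\in S}(\mathrm{id}-E_i)\prod_{i\notin S}E_i\,f,\qquad S\subseteq[p].$$
These maps are orthogonal projections in $L_2$, and $\|f_S\|_q\le2^{|S|}\|f\|_q$.

Let $\Delta^k_{i,u}$ be the $k$th difference in $x_i$ with step $u>0$. We use two classes of continuous functions $g$ on $[0,1]^S$ with $\|g\|_\infty\le C$.

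- **Hölder smoothness.** For $\alpha\in(0,\infty)^S$, we write $g\in\mathcal H^\alpha$ if $|\Delta_{i,u}^{\lfloor\alpha_i\rfloor+1}g|\le Cu^{\alpha_i}$ for all $i$ and $u$. The effective smoothness is $(\sum_i1/\alpha_i)^{-1}$.
- **Mixed smoothness.** For $t>0$, we write $g\in\mathcal M^t$ if $|\prod_{i\in T}\Delta_{i,u_i}^{\lfloor t\rfloor+1}g|\le C\prod_{i\in T}u_i^t$ for all $T\subseteq S$ and all steps. The effective smoothness is $t$.

Lipschitz functions belong to $\mathcal H^{(1,\dots,1)}$, which has effective smoothness $1/|S|$.

### 2.4 Bayesian-TPNN

Let $\sigma(x)=1/(1+e^{-x})$, $\sigma_{b,\gamma}(x)=\sigma((x-b)/\gamma)$ and $\bar\sigma_{b,\gamma}=\int_0^1\sigma_{b,\gamma}$. A *network* with $K$ nodes is
$$f(\mathbf x)=\sum_{k=1}^K\beta_k\prod_{i\in S_k}\phi_{b_{ik},\gamma_{ik}}(x_i),\qquad \phi_{b,\gamma}=1-\sigma_{b,\gamma}/\bar\sigma_{b,\gamma}.$$
Its component $f_S$ is the sum of the nodes with $S_k=S$.

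The prior $\pi$ of Park et al. (2025a) has $\pi(K=k)\propto n^{-C_0k}$ for $0\le k\le K_{\max}$, where $C_0>0$. Given $K$, the nodes are independent with a common law $\nu$. Under $\nu$, the set $S_k$ follows a fixed distribution whose support consists of all nonempty subsets of $[p]$. The remaining parameters are independent, with
$$\beta_k\sim N(0,\sigma_\beta^2),\qquad b_{ik}\sim\mathrm{Uniform}(0,1),\qquad\gamma_{ik}\sim\mathrm{Gamma}(a_\gamma,b_\gamma).$$
Their theorem concerns the truncated prior $\pi_\xi\propto\pi\,\mathbb I(\|f\|_\infty\le\xi)$, and so do ours. A statement about $f$ holds *with high posterior probability* if its probability under $\pi_\xi(\cdot\mid\mathcal D^{(n)})$ tends to one in probability.

### 2.5 Wavelets

For each integer $r$, Cohen et al. (1993) construct an orthonormal basis $\{\psi_{jk}\}$ of $L_2[0,1]$ with the following properties. We number the levels so that $j=0$ consists of the scaling functions.

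- Each $\psi_{jk}\in C^r[0,1]$ is attached to a dyadic interval of length $2^{-j}$ and vanishes at distance more than $C2^{-j}$ from it. At most $C$ functions are attached to each interval.
- For $0\le v\le r$, $\|\psi_{jk}^{(v)}\|_\infty\le C2^{j(v+1/2)}$.
- For $j\ge1$, $\psi_{jk}$ is orthogonal to all polynomials of degree less than $r$.

For $j\in\mathbb N_0^S$, put $\psi_{jk}=\bigotimes_{i\in S}\psi_{j_ik_i}$ and $D_jg=\sum_k\langle g,\psi_{jk}\rangle\psi_{jk}$. We fix $r>3p(1+\bar\alpha)$, where $\bar\alpha\ge1$ bounds all smoothness indices under consideration. The prior does not involve $r$.

## 3 Posterior Concentration of Bayesian-TPNN

### 3.1 Regularity conditions

- **(A.1)** The density $p_{\mathbf X}$ is bounded away from zero and infinity.
- **(A.2)** The function $f_0$ is measurable, $\|f_0\|_\infty\le F$ and $\int f_0=0$.
- **(A.3)** The function $A$ is finite on $\mathbb R$ with $A''>0$, and $K_{\max}\ge n/\log n$.
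- **(A.4)** Each nonzero $f_{0,S}$ belongs to a Hölder or mixed class, with effective smoothness $s_S$. The class may vary with $S$.

Every network integrates to zero. Hence $\int f_0=0$ is already necessary for the theorem of Park et al. (2025a), which includes $S=\emptyset$.

Under (A.4), define
$$\epsilon_{n,S}=\Big(\frac{\log n}{n}\Big)^{\frac{s_S}{2s_S+1}}\times\begin{cases}1&\text{in the Hölder case,}\\(\log n)^{|S|-1}&\text{in the mixed case.}\end{cases}$$
For null components, put $s_S=\infty$ and $\epsilon_{n,S}=\delta_n$. Let $s=\min_Ss_S$ and $\epsilon_n=\max_S\epsilon_{n,S}$. Sections 3.3 and 3.4 use one more condition.

- **(A.5)** We have $p_{\mathbf X}\in\mathcal M^t$ for some $t\in(1/2,1)$. Moreover, either the model is Gaussian or $s>1/2$.

The first part of (A.5) holds for every $C^p$ density. The inputs may be dependent, and their density is unknown.

### 3.2 A common rate for all components

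**Theorem 3.1 (Posterior concentration rate).** *Assume (A.1)–(A.3), and fix any $\xi>F$.*

*(i) For every $\varepsilon>0$, $\max_S\|f_S-f_{0,S}\|_{2,n}\le\varepsilon$ with high posterior probability.*

*(ii) If (A.4) also holds, then with high posterior probability,*
$$\max_{S\subseteq[p]}\big(\|f_S-f_{0,S}\|_{2,n}+\|f_S-f_{0,S}\|_2\big)\le C\epsilon_n .$$

Part (i) is the conclusion of Park et al. (2025a) without any smoothness assumption. Under their Lipschitz assumption, part (ii) gives $(\log n/n)^{1/(2+d)}$. For isotropic smoothness $\alpha$ it gives $(\log n/n)^{\alpha/(2\alpha+d)}$. This has a smaller logarithmic factor than the rate of ANOVA-BART, and it holds for all $\alpha>0$. If the components lie in $\mathcal M^1$, the rate is $n^{-1/3}$ up to logarithms at every interaction order.

### 3.3 Rates at each resolution

From now on, fix $F<\xi_0<\xi_1$. **The level $\xi$ is drawn once from $\mathrm{Uniform}[\xi_0,\xi_1]$, independently of the data, and is then held fixed.** Convergence in probability refers to the data and $\xi$ jointly. By Markov's inequality, the results then hold for every $\xi\in[\xi_0,\xi_1]$ outside a nonrandom set whose length tends to zero. Put
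$$R_n=\epsilon_n^2(\log n)^3 .$$

**Theorem 3.2 (Resolution-wise concentration).** *Assume (A.1)–(A.5). With high posterior probability, simultaneously for all nonempty $S\subseteq[p]$, all $j\in\mathbb N_0^S$ and all $q\in[1,\infty]$,*
$$\|D_j(f_S-f_{0,S})\|_q\le C\big(\delta_n2^{|j|/2}+R_n2^{|j|(1-1/q)}\big).\tag{1}$$

The first term is the noise level for estimating $2^{|j|}$ coefficients when all other components are known. The other components enter only through $R_n$, which is essentially the *square* of the common rate.

Park et al. (2025a) rank the components by the importance scores $\|f_S\|_{2,n}$. Theorem 3.2 gives a nearly parametric rate for their squares.

**Corollary 3.3.** *Assume (A.1)–(A.5) and $s>1/2$. Let $g\in\mathcal M^t$ be a function on $[0,1]^S$, where $t\in(1/2,1)$. With high posterior probability,*
$$\Big|\int g\,(f_S-f_{0,S})\Big|\le C\delta_n,\qquad\big|\|f_S\|_{2,n}^2-\|f_{0,S}\|_{2,n}^2\big|\le C\delta_n .$$

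### 3.4 The individual rate of each component

For $q\in[2,\infty]$ and $\lambda\ge1$, let $\mathcal J_q=\{j\in\mathbb N_0^S:2^{|j|}\le n^{1/(3-2/q)}\}$. We transform each posterior draw into
$$\tilde f_S=\sum_{j\in\mathcal J_q}D_jf_S\;\mathbb I\big(\|D_jf_S\|_q>\lambda\delta_n2^{|j|/2}\big).$$
This map uses neither the observations nor the design density. It is level-wise thresholding (Kerkyacharian et al., 1996) in a tensor wavelet basis (Neumann, 2000). Applying a sparsifying map to posterior draws follows the immersion posterior approach (Pal and Ghosal, 2024).

**Theorem 3.4 (Individual rates and component selection).** *Assume (A.1)–(A.5), $2\le q\le\infty$ and $s>1-1/q$. There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, with high posterior probability every nonempty $S\subseteq[p]$ satisfies*
$$\|\tilde f_S-f_{0,S}\|_q\le C\lambda\,\epsilon_{n,S},\qquad\text{and}\qquad\tilde f_S\equiv0\ \text{ if }f_{0,S}\equiv0 .$$
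*In particular, for fixed $f_0$ and $\lambda$, the set $\{S:\tilde f_S\not\equiv0\}$ equals the true set of components with high posterior probability.*

Consider Gaussian regression with a single Hölder component. The minimax rate is $n^{-s_S/(2s_S+1)}$ in $L_2$ and $(\log n/n)^{s_S/(2s_S+1)}$ in $L_\infty$ (Stone, 1982; see Yoo et al., 2017, for the anisotropic case). The bumps in the usual lower bounds can be chosen to satisfy the sum-to-zero condition. Thus for $q=\infty$ and constant $\lambda$, Theorem 3.4 attains the exact minimax order of an oracle that knows all other components. Taking $\lambda=\log\log n$ avoids the constant $\lambda_0$ at the price of that factor.

For example, suppose that all components are twice continuously differentiable and the largest order is three. The common rate is $(\log n/n)^{2/7}$, while the thresholded main effects concentrate in $L_2$ at $(\log n/n)^{2/5}$.

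**Remark 3.5.** Theorem 3.2 also helps when $s\le1/2$. Consider the Gaussian model with Lipschitz components of order at most $d$, and let $2^J\asymp(n/\log n)^{1/3}$. By (1) with $q=1$, the truncation $\sum_{j\le J}D_jf_S$ of a main effect has $L_1$ error
$$O\big((\log n/n)^{1/3}+(\log n/n)^{2/(2+d)}(\log n)^4\big).$$
For every $d\ge2$, this is polynomially smaller than the common rate.

## 4 Conclusion

We strengthened the posterior consistency of Bayesian-TPNN to adaptive, nearly minimax rates. We also showed that its thresholded draws estimate each component as if the others were known. The individual rates require a smooth design, a lower bound on the smoothness and a typical truncation level. We do not claim them for unthresholded draws, whose finest scales are controlled only by Theorem 3.1. Whether thresholding can be omitted remains open.

# Appendix

## A Notation and Approximation Results for the Proofs

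### A.1 Additional notation

We write $\delta=\delta_n$. Let $\mathcal N_m$ be the set of networks with at most $m$ nodes, $|\beta_k|\le1$, $b_{ik}\in[0,1]$ and $\gamma_{ik}\in[n^{-r-6},1]$. Then $\mathcal N_m+\mathcal N_{m'}\subseteq\mathcal N_{m+m'}$, and $u\mathcal N_m\subseteq\mathcal N_m$ for $|u|\le1$.

Put $a_j=2^{-\max_i\alpha_ij_i}$ for the class $\mathcal H^\alpha$, and $a_j=2^{-t|j|}$ for $\mathcal M^t$. For the class containing $f_{0,S}$, we have $a_j\le2^{-s_S|j|}$ in both cases. Let $d_j=\delta2^{|j|/2}$.

A dyadic box of level $j\in\mathbb N_0^p$ is a product $\prod_iI_i$ of dyadic intervals with $|I_i|=2^{-j_i}$. A *$(j,M)$-packet* is a sum of at most $CM$ products $\prod_i\psi_i(x_i)$ with the following properties.

- Each product is attached to a dyadic box of level $j$, with at most $C$ products per box.
- Each $\psi_i\in C^r[0,1]$ vanishes at distance more than $C2^{-j_i}$ from the side $I_i$ of that box.
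- For $0\le v\le r$, $\|\psi_i^{(v)}\|_\infty\le C2^{vj_i}$.

A packet is bounded and has $L_2$ norm $O((M2^{-|j|})^{1/2})$. Indices in $\mathbb N_0^S$ are extended to $\mathbb N_0^p$ by zeros.

### A.2 Smoothness classes

**Lemma A.1.**

*(a) If $g$ belongs to $\mathcal H^\alpha$ or $\mathcal M^t$, then $\|D_jg\|_\infty\lesssim a_j$. Moreover, $g=\sum_jD_jg$ uniformly, and $D_jg/a_j$ is a $(j,2^{|j|})$-packet.*

*(b) Under (A.4), $f_{0,S}\in\mathcal M^t$ for every $0<t<\min(s_S,1)$.*

*(c) Let $t<1$, and let $g$ be a vector of functions in $\mathcal M^t$ with values in a compact convex set. If $\Phi$ is smooth near this set, then $\Phi\circ g\in\mathcal M^t$.*

*Proof.* (a) In one variable, $\|D_jg\|_\infty\lesssim\|g\|_\infty$. Whitney's inequality states that on an interval $I$, the uniform distance from $g$ to the polynomials of degree less than $k$ is at most $C\sup_{u\le|I|}\|\Delta_u^kg\|_\infty$. By the vanishing moments,
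$$\|D_jg\|_\infty\lesssim\sup_{u\le C2^{-j}}\|\Delta^k_ug\|_\infty\qquad(j\ge1,\ k\le r).$$
Operators in different variables commute. For $\mathcal H^\alpha$, apply the last bound in a variable maximizing $\alpha_ij_i$. For $\mathcal M^t$, apply it in all variables with $j_i\ge1$. This gives the first claim. The others follow from $\sum_ja_j<\infty$ and $|\langle g,\psi_{jk}\rangle|\le\|D_jg\|_\infty\|\psi_{jk}\|_1\lesssim a_j2^{-|j|/2}$.

(b) By (a) and the derivative bounds for wavelets,
$$\Big|\prod_{i\in T}\Delta^1_{i,u_i}D_jf_{0,S}\Big|\lesssim2^{-s_S|j|}\prod_{i\in T}\min(1,2^{j_i}u_i)\le2^{-(s_S-t)|j|}\prod_{i\in T}u_i^t .$$
Now sum over $j$.

(c) Take a box with sides $u_i$, $i\in T$. Let $G$ be the multilinear function on $[0,1]^T$ that interpolates the values of $g$ at its corners. For nonempty $B\subseteq T$, the mixed derivative $\partial_BG$ is a convex combination of mixed differences of $g$. It is therefore $O(\prod_{i\in B}u_i^t)$. The mixed difference of $\Phi\circ g$ equals $\int\partial_T(\Phi\circ G)$. By the chain rule, the integrand is a sum over partitions of $T$, and each term is $O(\prod_{i\in T}u_i^t)$. ∎

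**Lemma A.2.** *Let $\theta=3p/(2r)$. For the class containing a nonzero $f_{0,S}$,*
$$\sum_j\min(a_j,d_j)\le\sum_j\min(a_j,a_j^\theta d_j^{1-\theta})\lesssim\epsilon_{n,S}.$$

*Proof.* The first inequality holds term by term. For any $\tau\in[\theta,1)$, each term of the second sum is at most $a_j^\tau d_j^{1-\tau}$.

In the Hölder case, group the indices by $l=\lfloor\max_i\alpha_ij_i/s_S\rfloor$. In group $l$ we have $a_j\le2^{-s_Sl}$ and $j_i\le(l+1)s_S/\alpha_i$. Since $\sum_is_S/\alpha_i=1$, summing a geometric series in each $j_i$ bounds the contribution of the group by
$$C\,(2^{-s_Sl})^\tau(\delta2^{l/2})^{1-\tau}.$$
In the mixed case, grouping by $l=|j|$ gives the same bound multiplied by $(l+1)^{|S|-1}$.

Let $2^{l_*}=\delta^{-2/(2s_S+1)}$. The choice of $r$ ensures that $\theta<1/(2s_S+1)$. Use $\tau=\theta$ for $l\le l_*$, and a fixed $\tau\in(1/(2s_S+1),1)$ for $l>l_*$. The displayed bounds then decay geometrically on both sides of $l_*$. At $l_*$ they equal $C\delta^{2s_S/(2s_S+1)}$. Since $l_*\lesssim\log n$, the result follows. ∎

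### A.3 Approximation by TPNNs

The prior requires bounded weights and centers inside $[0,1]$. The next lemma achieves high-order accuracy under both restrictions.

**Lemma A.3.** *Let $I\subseteq[0,1]$ be an interval. Let $\psi\in C^r[0,1]$ vanish outside $I$, with $\|\psi^{(v)}\|_\infty\le|I|^{-v}$ for $0\le v\le r$. For each integer $N\ge1$, there is a function $\psi_N=c_0+\sum_{k\le CN^3}c_k\sigma_{b_k,\gamma_k}$ with $|c_k|\le C$, $b_k\in I$ and $c|I|N^{-r-1}\le\gamma_k\le1$, such that*
$$|\psi(x)-\psi_N(x)|\lesssim N^{-r}\exp\{-\operatorname{dist}(x,I)/(2|I|)\},\qquad x\in[0,1].$$

*Proof.* **A smooth step.** First let $\Phi\in C^r(\mathbb R)$ satisfy $\Phi(0)=0$, $\operatorname{supp}\Phi'\subseteq[0,1]$ and $\|\Phi^{(v)}\|_\infty\le1$ for $1\le v\le r$. Put $y_k=k/N^2$ and
$$\kappa(z)=\sigma\Big(z+\frac1{2N}\Big)-\sigma\Big(z-\frac1{2N}\Big).$$
The function $N\kappa$ and its first $r$ derivatives are $O(e^{-|z|})$, uniformly in $N$. Hence the Fourier transform of $Nz^v\kappa(z)$ is $O(|\omega|^{-r})$. Poisson summation gives, uniformly in $x$,
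$$\sum_{k\in\mathbb Z}\{N(y_k-x)\}^v\kappa(N(x-y_k))=\mu_v+O(N^{-r}),\qquad0\le v<r,\tag{2}$$
where $\mu_v=N\int(-z)^v\kappa(z)\,dz$ is bounded. For $v=0$, the sum telescopes and equals $\mu_0=1$ exactly.

Define bounded numbers $\vartheta_0,\dots,\vartheta_{r-1}$ recursively by $\sum_{i+v=l}\vartheta_i\mu_v/v!=\mathbb I(l=0)$. Set
$$\Psi=\sum_{i<r}\vartheta_iN^{-i}\Phi^{(i)},\qquad\Phi_N(x)=\sum_{k\in\mathbb Z}\Psi(y_k)\kappa(N(x-y_k)).$$
Expand each $\Phi^{(i)}(y_k)$ about $x$, with remainder $O(|y_k-x|^{r-i})$, and apply (2). For $l<r$, the coefficient of $N^{-l}\Phi^{(l)}(x)$ is $\mathbb I(l=0)+O(N^{-r})$. The remainders contribute $O(N^{-r})$. Thus $\|\Phi_N-\Phi\|_\infty\lesssim N^{-r}$.

If $z=\operatorname{dist}(x,[0,1])\ge1$, then $\Psi(y_k)=\Phi(x)$ whenever $|y_k-x|<z$. The error at such $x$ is therefore $O(e^{-Nz})=O(N^{-r}e^{-z/2})$. Finally, summation by parts gives
$$\Phi_N(x)=\sum_{k=0}^{N^2-1}\{\Psi(y_{k+1})-\Psi(y_k)\}\,\sigma\big(N(x-y_{k+1/2})\big),$$
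which has bounded weights and centers in $(0,1)$.

**The general case.** Take a smooth partition of unity $(\chi_l)_{l\in\mathbb Z}$ on the interior of $I$, refined dyadically toward both ends. Thus $\chi_l$ is supported in an interval $I_l\subset I$ with $|I_l|\asymp2^{-|l|}|I|$, and $\|\chi_l^{(v)}\|_\infty\lesssim|I_l|^{-v}$. Let $a$ be the left end of $I$, and put $\Phi^l(x)=\int_{-\infty}^x\psi'\chi_l$. On $[0,1]$ we have
$$\psi=\psi(a)+\sum_l\Phi^l,\qquad\|(\Phi^l)^{(v)}\|_\infty\lesssim2^{-|l|}|I_l|^{-v}\quad(1\le v\le r).$$
For $|l|\le r\log_2N$, apply the first part to $\Phi^l$, rescaled to $I_l$. This uses $O(N^3)$ sigmoids, with bandwidths $|I_l|/N\gtrsim|I|N^{-r-1}$. The errors sum to the required bound because of the factors $2^{-|l|}$.

The sum of the remaining $\Phi^l$ has total variation $O(N^{-r})$. It equals zero to the left of $I$ and a constant $c_*$ to the right. Replacing it by $c_*\sigma_{a,|I|}$ gives an error of the required form. ∎

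**Lemma A.4.** *Let $g$ be a $(j,M)$-packet with $2^{|j|}\le n^4$, and let $1\le N\le n$ be an integer. There is $h\in\mathcal N_m$ with $m\lesssim N^{3p}M$ such that*
$$\Big\|g-\int g-h\Big\|_\infty\lesssim N^{-r},\qquad\Big\|g-\int g-h\Big\|_2\lesssim N^{-r}(M2^{-|j|})^{1/2}.$$

*Proof.* Apply Lemma A.3 to every factor, and call the resulting function $g_N$. Then
$$|g-g_N|(\mathbf x)\lesssim N^{-r}\sum\prod_i\exp\{-c2^{j_i}\operatorname{dist}(x_i,I_i)\},$$
where the sum runs over the products in $g$. This sum is bounded, and its integral is $O(M2^{-|j|})$. Hence both bounds hold for $g-g_N$, and they remain valid after subtracting its integral.

Substitute $\sigma_{b,\gamma}=\bar\sigma_{b,\gamma}(1-\phi_{b,\gamma})$ in $g_N$ and expand. Since $0<\bar\sigma_{b,\gamma}<1$, the function $h=g_N-\int g_N$ is a network with $O(N^{3p}M)$ nodes and bounded weights. Splitting each node into a bounded number of copies makes the weights at most one in absolute value. The bandwidths are at least $cn^{-r-5}\ge n^{-r-6}$. ∎

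We now approximate larger wavelet terms more accurately, as Hangelbroek and Ron (2010) do for Gaussian kernels. This avoids an extra logarithmic factor.

**Lemma A.5.** *Under (A.2) and (A.4), there are $m\ge1$ and $h\in\mathcal N_m$ with $\|f_0-h\|_\infty+\sqrt m\,\delta\lesssim\epsilon_n$.*

*Proof.* It suffices to treat one nonzero component. Write $f_{0,S}=\sum_j(D_jf_{0,S}-\int D_jf_{0,S})$, and discard the terms with $a_j\le d_j$. For the other terms, $2^{|j|}\le n$ and $N_j=\lceil(a_j/d_j)^{1/r}\rceil\le n$. Apply Lemma A.4 with $N=N_j$ to $D_jf_{0,S}/a_j$, and multiply the result by $a_j\le1$.

The total error is $O(\sum_j\min(a_j,d_j))$. The total number $m$ of nodes satisfies
$$m\delta^2\lesssim\sum_{a_j>d_j}d_j^2(a_j/d_j)^{3p/r}\le\Big(\sum_{a_j>d_j}a_j^\theta d_j^{1-\theta}\Big)^2 .$$
Lemma A.2 completes the proof. ∎

## B Proof of Theorem 3.1

We follow the prior mass and sieve scheme of Ghosal et al. (2000). All bounds in this section hold simultaneously for $\xi\in[\xi_0,\xi_1]$, for any fixed $F<\xi_0\le\xi_1$.

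Let $U=Y-A'(f_0(\mathbf X))$. Given $\mathbf X$, this variable is centered and uniformly sub-exponential, by (A.2) and (A.3). We work on the event that all observed $|U|$ are $O(\log n)$, whose probability tends to one. With $e=f-f_0$, the log-likelihood ratio and the marginal likelihood are
$$\ell(f)=nP_n\big[Ue-\{A(f)-A(f_0)-A'(f_0)e\}\big],\qquad Z(\xi)=\int_{\|f\|_\infty\le\xi}\exp\ell(f)\,d\pi .$$
For uniformly bounded $f$ and $g$,
$$\|f-g\|_\infty\le n^{-2}\quad\Longrightarrow\quad|\ell(f)-\ell(g)|\le1.\tag{3}$$

### B.1 Prior mass

**Lemma B.1.** *If $1\le m\le n$ and $h\in\mathcal N_m$, then $\nu^m(g:\|g-h\|_\infty\le n^{-2})\ge n^{-Cm}$.*

*Proof.* Pad $h$ with nodes of weight zero so that it has exactly $m$ nodes. For $b\in[0,1]$, integrating over $[1-\min(\gamma,1),1]$ gives
$$\bar\sigma_{b,\gamma}\ge\sigma(-1)\min(\gamma,1)\ge\min(\gamma,1)/4.\tag{4}$$
On the region $|\beta|\le2$, $\gamma\in[n^{-r-6},2]$, the derivatives of a node with respect to its parameters are therefore bounded by a power of $n$. It thus suffices to match every $S_k$ exactly and every numerical parameter to within $n^{-C}$ inside this region. Each of these $O(m)$ requirements has probability at least $n^{-C'}$. ∎

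### B.2 Uniform deviations

Let $B=2^p(\xi_1+1)$. Let $\mathcal F_k$ be the set of networks with at most $k$ nodes, weights bounded by $n$ and supremum norm at most $B$. The bandwidths are unrestricted, because the Gamma prior gives polynomial mass to very small values.

**Lemma B.2.** *Let $G(\mathbf x,u,v)$ be measurable, bounded and Lipschitz in $(u,v)\in[-B,B]^2$, uniformly in $\mathbf x$. Put $G_{f,h}(\mathbf x)=G(\mathbf x,f(\mathbf x),h(\mathbf x))$. With probability tending to one, for all $1\le k\le n$ and all $f,h\in\mathcal F_k$,*
$$|(P_n-P)G_{f,h}|+|P_n(UG_{f,h})|\lesssim\sqrt k\,\delta\|G_{f,h}\|_2+k\delta^2 .$$

*Proof.* Let $\rho=n^{-4}$, and consider $u=\sigma_{b,\gamma}/\bar\sigma_{b,\gamma}$ on the set $\{x\le1-\rho:|x-b|>\rho\}$. Since $u$ is an increasing probability density on $[0,1]$, we have $u\le1/\rho$ there. There are two cases.

- Suppose $\bar\sigma_{b,\gamma}<\rho^2$. Then (4) and $\bar\sigma_{b,\gamma}\ge(1-b)/2$ give $\gamma\le4\rho^2$ and $1-b\le2\rho^2$. On this set, $u\le4\gamma^{-1}e^{-\rho/(2\gamma)}\le\rho^{-2}e^{-1/(8\rho)}$.
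- Otherwise $u(x)=a\sigma(z(x-b))$ with $a\le\rho^{-2}$ and $z=1/\gamma$. Replacing $z$ by $\min(z,\rho^{-2})$ changes $u$ on this set by at most $\rho^{-2}e^{-1/\rho}$.

Replace $u$ by zero in the first case. Then round the parameters $(a,z,b)$ and the weights to a sufficiently fine polynomial grid, and clip the resulting function to $[-B,B]$. This produces a nonrandom family of at most $n^{Ck}$ functions. Each $f\in\mathcal F_k$ is within $1/n$ of a member of the family outside at most $2pk$ coordinate slabs of width $2\rho$.

With probability $1-O(n^2\rho)$, no coordinate slab of this width contains two observations. Replacing $(f,h)$ by their approximants then changes each of $P_nG_{f,h}$, $PG_{f,h}$, $P_n(UG_{f,h})$ and $\|G_{f,h}\|_2^2$ by $O(k\delta^2)$. For a fixed pair of approximants, Bernstein's inequality gives the claimed bound with failure probability $n^{-C'k}$, where $C'$ can be made as large as we wish. A union bound over the pairs and over $k$ finishes the proof. ∎

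We apply this lemma to only finitely many functions $G$.

### B.3 Concentration of the posterior

We need $\delta\le\epsilon_n\to0$ and networks $h\in\mathcal N_m$, $m\ge1$, such that
$$\|h-f_0\|_2^2+m\delta^2\lesssim\epsilon_n^2,\qquad\|h\|_\infty\le F+o(1).\tag{5}$$
For part (ii), Lemma A.5 provides them. For part (i), the Fejér means of $f_0$ are smooth, have integral zero, are bounded by $F$ and converge to $f_0$ in $L_2$. Applying Lemma A.5 to each of them and using a diagonal argument gives (5) for some $\epsilon_n\to0$.

On bounded sets, $A(f)-A(f_0)-A'(f_0)e\asymp e^2$. Hence Lemma B.2 and (A.1) give
$$-C(\|e\|_2^2+k\delta^2)\le\ell(f)/n\le-c\|e\|_2^2+Ck\delta^2,\qquad f\in\mathcal F_k.\tag{6}$$
By (3), (5), (6) and Lemma B.1,
$$Z(\xi)\ge Z(\xi_0)\ge\pi(K=m)\,n^{-Cm}\exp\{\ell(h)-1\}\ge\exp(-C_1n\epsilon_n^2).\tag{7}$$

Let $k_n=\lceil C_2\epsilon_n^2/\delta^2\rceil$, and note that $2k_n\le K_{\max}$ for large $n$. For large $C_2$, the set $\mathcal T=\{K>k_n\text{ or }\max_k|\beta_k|>n\}$ satisfies
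$$\pi(\mathcal T)\le2n^{-C_0k_n}+2k_n\exp\{-n^2/(2\sigma_\beta^2)\}\lesssim\exp\{-(C_1+2)n\epsilon_n^2\}.$$
Likelihood ratios have mean one. By Markov's inequality, $\int_{\mathcal T}\exp\ell\,d\pi\le\exp\{-(C_1+1)n\epsilon_n^2\}$ with probability tending to one. By (6), the same bound holds for the integral over $\{f\in\mathcal F_{k_n}:\|e\|_2>C_3\epsilon_n\}$ when $C_3$ is large. Dividing by (7), we find that with high posterior probability,
$$K\le k_n,\qquad\max_k|\beta_k|\le n,\qquad\|e\|_2\le C_3\epsilon_n.\tag{8}$$

For such $f$, we have $\|e_S\|_2\le\|e\|_2$ and $f_S\in\mathcal F_{k_n}$. Lemma B.2 with $G=(u-f_{0,S}(\mathbf x))^2$ gives $\|e_S\|_{2,n}\lesssim\epsilon_n$. This proves both parts. ∎

## C Proof of Theorem 3.2

### C.1 Proof outline

Let $w=p_{\mathbf X}A''(f_0)$, which is bounded away from zero and infinity. For a draw $f$ satisfying (8), define
$$L(h)=\int e\,h\,w,\qquad L^\circ(h)=L\Big(h-\int h\Big).$$
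The proof consists of four steps.

- **(STEP 1)** The marginal likelihood changes slowly with the truncation level.
- **(STEP 2)** Adding nodes cannot increase the likelihood much, so $L$ is small on networks.
- **(STEP 3)** $L^\circ$ is small on packets.
- **(STEP 4)** Removing the weight $w$ gives (1).

### C.2 Verifying (STEP 1)

The function $H=\log Z$ is nondecreasing. By Markov's inequality, $Z(\xi_1+1)\le n$ with probability at least $1-1/n$. Together with (7), this gives $H(\xi_1+1)-H(\xi_0)\lesssim n\epsilon_n^2$. Hence, for $0<\tau\le1$,
$$\int_{\xi_0}^{\xi_1}\{H(\xi+\tau)-H(\xi)\}\,d\xi=\int_{\xi_1}^{\xi_1+\tau}H-\int_{\xi_0}^{\xi_0+\tau}H\lesssim\tau n\epsilon_n^2 .$$
Let $\mathcal G=\{2^{-i}:0\le i\le\log_2n\}$. Apply Markov's inequality in $\xi$ and a union bound over $\mathcal G$. With probability $1-O(1/\log n)$ over $\xi$,
$$H(\xi+\tau)-H(\xi)\le\tau n\epsilon_n^2(\log n)^2\qquad\text{for all }\tau\in\mathcal G.\tag{9}$$
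This is the only use of the randomness of $\xi$.

### C.3 Verifying (STEP 2)

**Lemma C.1.** *With high posterior probability, for all $m\ge1$ and all $h\in\mathcal N_m$ with $\|h\|_\infty\le1$,*
$$|L(h)|\lesssim\sqrt m\,\delta\|h\|_2+\epsilon_n^2(\log n)^2.\tag{10}$$

*Proof.* For $m>k_n$, this follows from (8) and the Cauchy–Schwarz inequality. For $m\le k_n$ and $\tau\in\mathcal G$, define
$$V_{m,\tau}(f)=\int_{\|g\|_\infty\le\tau}\exp\{\ell(f+g)-\ell(f)\}\,\nu^m(dg).$$
If $f\sim\nu^k$ and $g\sim\nu^m$ are independent, then $f+g$ is a network drawn from $\nu^{k+m}$. Moreover, $\pi(K=k)=n^{C_0m}\pi(K=k+m)$ for $k\le k_n$. Therefore
$$
\begin{aligned}
\int_{K\le k_n}V_{m,\tau}\,d\pi_\xi(\cdot\mid\mathcal D^{(n)})
&\le\frac{n^{C_0m}}{Z(\xi)}\sum_{k\le k_n}\pi(K=k+m)\int_{\|f\|_\infty\le\xi+\tau}\exp\ell(f)\,\nu^{k+m}(df)\\
&\le n^{C_0m}\frac{Z(\xi+\tau)}{Z(\xi)} .
\end{aligned}
$$
By Markov's inequality, outside a set of posterior mass at most $|\mathcal G|\sum_{m\ge1}n^{-m}=o(1)$, every $f$ with $K\le k_n$ satisfies
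$$V_{m,\tau}(f)\le n^{(C_0+1)m}Z(\xi+\tau)/Z(\xi)\qquad\text{for all }m\le k_n,\ \tau\in\mathcal G.\tag{11}$$
The exceptional set does not depend on $h$.

Fix $f$ satisfying (8) and (11), and fix $h$ as in the statement. Let
$$u=\pm\frac{\sqrt m\,\delta}{2(\|h\|_2+\sqrt m\,\delta)} .$$
Since $1/n\le|u|\le1/2$, there is $\tau\in\mathcal G$ with $|u|+n^{-2}\le\tau\lesssim|u|$. Lemma B.1 applied to $uh$, together with (3), gives
$$V_{m,\tau}(f)\ge n^{-Cm}\exp\{\ell(f+uh)-\ell(f)-1\}.$$
Comparing this with (11) and (9), we obtain
$$\{\ell(f+uh)-\ell(f)\}/n\le Cm\delta^2+C|u|\epsilon_n^2(\log n)^2 .$$
By Taylor's theorem, the left side is at least $uP_n[(Y-A'(f))h]-Cu^2P_nh^2$. Lemma B.2 gives $P_nh^2\lesssim\|h\|_2^2+m\delta^2$. Using both signs of $u$ and $m\delta^2\lesssim\epsilon_n^2$, we conclude that
$$|P_n[(Y-A'(f))h]|\lesssim\sqrt m\,\delta\|h\|_2+\epsilon_n^2(\log n)^2 .$$

On the other hand, $A'(f)-A'(f_0)=A''(f_0)e+O(e^2)$, so
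$$P_n[(Y-A'(f))h]=P_n(Uh)-(P_n-P)[(A'(f)-A'(f_0))h]-L(h)+O(\epsilon_n^2).$$
Lemma B.2 with $k=m$ bounds the first term on the right by $C(\sqrt m\,\delta\|h\|_2+\epsilon_n^2)$. With $k=k_n$, it bounds the second by $C\epsilon_n^2$. This proves (10). ∎

By scaling, (10) also holds when $\|h\|_\infty\le C$. The remaining steps are deterministic.

### C.4 Verifying (STEP 3)

Let $g$ be a $(j,M)$-packet with $2^{|j|}\le n^4$. For $0\le i\le\log_2n$, let $h_i$ be the network of Lemma A.4 with $N=2^i$, and put $h_{-1}=0$. The difference $h_i-h_{i-1}$ is uniformly bounded, has $O(2^{3pi}M)$ nodes and has $L_2$ norm $O(2^{-ri}(M2^{-|j|})^{1/2})$. The last $h_i$ is uniformly within $O(n^{-r})$ of $g-\int g$. Summing (10) over $i$ and using $r>3p/2$ gives
$$|L^\circ(g)|\lesssim\delta M2^{-|j|/2}+R_n.\tag{12}$$

### C.5 Verifying (STEP 4)

By (A.5) and Lemma A.1(b, c), $1/w\in\mathcal M^t$ for some $t\in(1/2,1)$. By Lemma A.1(a),
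$$1/w=\sum_{l\in\mathbb N_0^p}2^{-t|l|}w_l,$$
where $w_l$ is an $(l,2^{|l|})$-packet.

Let $v$ be a $(j,M)$-packet with $M\lesssim2^{|j|}\le n$, and let $j\vee l$ denote the coordinatewise maximum. The support of each product in $v$ meets the supports of $O(2^{|j\vee l|-|j|})$ products in $w_l$. Each dyadic box of level $j\vee l$ meets boundedly many supports from either family. By Leibniz's rule, $vw_l$ is thus a $(j\vee l,M2^{|j\vee l|-|j|})$-packet. For $2^{|l|}\le n^3$, (12) and $|j\vee l|-|j|\le|l|$ give
$$|L^\circ(vw_l)|\lesssim\delta M2^{-|j|/2}2^{|l|/2}+R_n .$$
The remaining terms in the expansion of $1/w$ have total supremum norm $O(1/n)$. Since $t>1/2$, summing over $l$ yields
$$|L^\circ(v/w)|\lesssim\delta M2^{-|j|/2}+R_n.\tag{13}$$

Now $\int ev=L^\circ(v/w)+L(1)\int v/w$. Taking $v=1$, which is a $(0,1)$-packet, and using $\int e=0$, we get $|L(1)|\lesssim\delta+R_n$. For general $v$, we have $|\int v/w|\lesssim M2^{-|j|}\lesssim1$. Hence (13) gives
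$$\Big|\int ev\Big|\lesssim\delta M2^{-|j|/2}+R_n.\tag{14}$$

Fix $S$ and $j\in\mathbb N_0^S$ with $2^{|j|}\le n$, and put $\theta_k=\langle e_S,\psi_{jk}\rangle$. Then
$$\theta_k=\int e\,\psi^\circ_{jk},\qquad\psi_{jk}^\circ=\bigotimes_{i\in S}\Big(\psi_{j_ik_i}-\int\psi_{j_ik_i}\Big).$$
Centering changes a factor only when $j_i=0$, and at that level the support condition for packets is vacuous. So for any index set $\mathcal K$, the function $v=2^{-|j|/2}\sum_{k\in\mathcal K}\operatorname{sign}(\theta_k)\psi^\circ_{jk}$ is a $(j,|\mathcal K|)$-packet. By (14),
$$\sum_{k\in\mathcal K}|\theta_k|\le C_4\big(\delta|\mathcal K|+2^{|j|/2}R_n\big).$$
Take $\mathcal K=\{k:|\theta_k|>2C_4\delta\}$. Then $\sum_{k\in\mathcal K}|\theta_k|\le2C_42^{|j|/2}R_n$.

Since $\|\psi_{jk}\|_q\lesssim2^{|j|(1/2-1/q)}$, the coefficients in $\mathcal K$ contribute $O(R_n2^{|j|(1-1/q)})$ to $\|D_je_S\|_q$. The other coefficients contribute $O(\delta2^{|j|/2})$, by the bounded overlap of the supports. This proves (1) for $2^{|j|}\le n$. For $2^{|j|}>n$, it follows from $\|D_je_S\|_\infty\lesssim1$. ∎

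## D Proofs of Corollary 3.3 and Theorem 3.4

### D.1 Proof of Corollary 3.3

Since $s>1/2$, we have $R_n=o(\delta)$. By Lemma A.1(a) and (1) with $q=1$,
$$\Big|\int ge_S\Big|\le\sum_j\|D_jg\|_\infty\|D_je_S\|_1\lesssim\sum_j2^{-t|j|}(\delta2^{|j|/2}+R_n)\lesssim\delta .$$
Let $p_S$ be the marginal density of $\mathbf X_S$, which inherits the mixed smoothness of $p_{\mathbf X}$. Then
$$\|f_S\|_{2,n}^2-\|f_{0,S}\|_{2,n}^2=\|e_S\|_{2,n}^2+2(P_n-P)(f_{0,S}e_S)+2\int p_Sf_{0,S}e_S .$$
The first two terms are $O(\epsilon_n^2)$ by (8) and Lemma B.2. By Lemma A.1(b, c), $p_Sf_{0,S}\in\mathcal M^{t'}$ for some $t'\in(1/2,1)$. The first assertion therefore bounds the last term by $C\delta$. ∎

### D.2 Proof of Theorem 3.4

Put $z=1-1/q\ge1/2$, so that $\mathcal J_q=\{j:2^{|j|}\le n^{1/(2z+1)}\}$. Since $s>z$, we have $R_n=o(n^{-2z/(2z+1)})$. Thus $R_n2^{|j|(z-1/2)}=o(n^{-1/2})$ uniformly over $\mathcal J_q$. By Theorem 3.2, with high posterior probability,
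$$\|D_je_S\|_q\le C_5d_j\qquad\text{for all }S\text{ and all }j\in\mathcal J_q.$$
Let $\lambda_0=\max(1,2C_5)$. If $f_{0,S}\equiv0$, no level passes the threshold, and so $\tilde f_S\equiv0$.

Suppose that $f_{0,S}\not\equiv0$. We bound the error at level $j$ in three cases.

- If $j\in\mathcal J_q$ is kept, then $\|D_jf_{0,S}\|_q\ge(\lambda-C_5)d_j\ge C_5d_j$. The error $\|D_je_S\|_q$ is at most $\min(\|D_jf_{0,S}\|_q,C_5d_j)$.
- If $j\in\mathcal J_q$ is discarded, the error is $\|D_jf_{0,S}\|_q\le(\lambda+C_5)d_j$.
- If $j\notin\mathcal J_q$, the error is $\|D_jf_{0,S}\|_q\lesssim a_j\le2^{-z|j|}\le d_j$.

In each case, the error is $O(\lambda\min(a_j,d_j))$. Lemma A.2 now gives
$$\|\tilde f_S-f_{0,S}\|_q\lesssim\lambda\sum_j\min(a_j,d_j)\lesssim\lambda\,\epsilon_{n,S}.$$
For fixed $f_0$ and $\lambda$, this bound is eventually smaller than $\|f_{0,S}\|_q$. Hence $\tilde f_S\not\equiv0$, which proves the selection statement. ∎
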